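\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}

\title{The Optimal Bit Precision of Syndrome Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Syndrome decoding recovers a $k$-sparse signal in $\R^n$ of dynamic
  range $2^\ell$ from $2k$ Vandermonde measurements, each known to
  $O(\ell+k\log n)$ bits. The second term is about $k$ times what a
  counting argument requires. We determine how much of this loss can
  be avoided by \emph{any} matrix with $O(k)$ rows and any decoder
  that works from a low-rank syndrome matrix, as do Prony's method,
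  MUSIC and error-correcting pairs. For $2^d<K<2^{d+1}$ and $n$ at
  least a fixed power of $k$, the best precision attainable with $Kk$
  measurements is $\Theta(\ell+k^{1/d}\log n)$. Thus Vandermonde
  matrices remain optimal up to $(4-\eps)k$ measurements, the exponent
  drops exactly when the number of measurements doubles, and no such
  scheme with $O(k)$ measurements has polynomial noise
  amplification. The lower bound rests on a structure theorem for
  pairs of complex codes whose product has small dimension.
\end{abstract}

\section{Introduction}

A vector $x\in\R^n$ with at most $k$ nonzero entries can be computed
from $y=Ax$ for suitable complex $m\times n$ matrices $A$ with only
$m=2k$ rows. The classical way to do so is algebraic. One arranges the
entries of $y$ in a matrix to which every nonzero entry of $x$
contributes a term of rank one, and reads the support off its kernel
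or its range. For Vandermonde $A$ this is Prony's method, or syndrome
decoding of Reed-Solomon codes over $\C$ \cite{AT}. Its form for
general linear codes is the method of error-correcting pairs
\cite{Pel}.

Ardestanizadeh, Cheraghchi and Shokrollahi \cite{ACS} proposed to
charge such a scheme for the bits that it reads. For the Vandermonde
matrix on the $n$th roots of unity and signals of dynamic range
$2^\ell$, they gave an upper bound of $O(\ell+k\log\frac nk)$ bits per
measurement. They also observed that for binary signals the total
exceeds the information-theoretic minimum by a factor $k$. This leaves
open whether the factor is due to their matrix or to the method. One
could hope that other nodes, codes from other curves, or some
unrelated construction with a few more rows would make algebraic
decoding stable.

The lower bounds we know of concern given families of matrices.
Vandermonde matrices and their submatrices are badly conditioned
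unless the nodes are well spread \cite{Moi,Pan,SU}, and the resulting
limits on super-resolution are well understood \cite{Don,DN}. These
results say nothing about other matrices. On the algebraic side, pairs
of MDS codes with the smallest possible product come from Reed-Solomon
codes \cite{MZ,MP}, and subspaces of function fields with nearly the
smallest possible square are studied in \cite{BCZ}. Such
classifications do not reach redundancy $3k$, let alone $100k$.

We settle the question for every constant redundancy factor $K$,
provided that $n\ge k^C$ for a constant $C=C(K)$. With
$d=\lfloor\log_2K\rfloor$, every syndrome scheme with $Kk$
measurements needs $\Omega(\ell+k^{1/d}\log n)$ bits per measurement,
and this is attained whenever $K>2^d$. No algebraic structure is
assumed of the matrix. We show that the mere existence of a syndrome
matrix forces many columns onto a variety of polynomially bounded
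degree that is, in effect, at most $d$-dimensional. Columns that
cluster on this variety are then nearly dependent.

Section~\ref{importance} explains which feature of syndrome decoding
is responsible for the loss. Section~\ref{definition} defines the
model and states the results. The lower bound is proved in
Section~\ref{lower} and the matching upper bound in
Section~\ref{upper}.

\section{The Importance of the Syndrome Matrix}\label{importance}

Write $a_j$ for the $j$th column of $A$. The following example shows
the feature that we want to isolate.

\begin{example}\label{hankel}
  If $a_j=(z_j^\alpha)_{0\le\alpha<2k}$, let $S(y)$ be the
  $(k+1)\times k$ matrix $(y_{\alpha+\beta})$. Then
  \[
  S(Ax)=\sum_j x_j u_jv_j^\top ,
  \]
  where $u_j$ and $v_j$ are vectors of consecutive powers of $z_j$.
  For distinct nodes and $k$-sparse $x$, an index $j$ is in the
  support exactly when $u_j$ is in the range of $S(Ax)$. The same
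  identity holds for nodes $z_j\in\C^d$ and multi-indices
  $\alpha,\beta$ ranging over a box, which gives the multivariate
  Prony method \cite{KPRO}. If the box has about $k$ points, the sums
  $\alpha+\beta$ take about $2^dk$ values.
\end{example}

Without this feature, a small number of measurements does not by
itself call for high precision. This is a standard property of random
matrices, which we record for comparison.

\begin{prop}\label{gauss}
  For $n\ge 3k$ there is a $3k\times n$ matrix for which
  $\ell+O(\log n)$ accurate bits of $Ax$ determine the support of
  every $k$-sparse $x$ of dynamic range at most $2^\ell$.
\end{prop}

\begin{IEEEproof}
  Take independent standard Gaussian entries. The distance from a
  column to the span of $2k-1$ others is the norm of a Gaussian vector
  in $\R^{k+1}$, so it is below $n^{-3}$ with probability at most
  $n^{-3(k+1)}$. By a union bound, there is a choice with entries at
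  most $n$ in modulus and $\|Ah\|_2\ge n^{-4}\|h\|_2$ for all
  $2k$-sparse $h$. Two $k$-sparse signals compatible with the same $L$
  bits then differ by $n^{O(1)}2^{-L}$ in relative terms, so they have
  the same support once $L\ge\ell+O(\log n)$.
\end{IEEEproof}

The decoder here is exhaustive search. Our lower bound measures what
it costs to replace the search by a syndrome matrix.

\section{Problem Definition and Main Result}\label{definition}

We use the fixed-point model of \cite{ACS}. A vector $\hat y$
approximates $y$ \emph{within $L$ bits} if
$\|\hat y-y\|_\infty<2^{-L}\|y\|_\infty$. The \emph{dynamic range} of
$x\ne0$ is the largest ratio between the moduli of two of its nonzero
entries. Logarithms are to base $2$.

\begin{defn}\label{scheme}
  A \emph{syndrome scheme of order $k$} consists of a complex
  $m\times n$ matrix $A$ and a linear map $S$ from $\C^m$ to complex
  matrices of some size, such that $S(a_j)=u_jv_j^\top$ for all $j$,
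  where any $m+1$ of the $u_j$ span at least $k$ dimensions, and so do
  any $m+1$ of the $v_j$.
\end{defn}

\begin{defn}
  The \emph{precision} of a scheme at dynamic range $2^\ell$ is the
  least integer $L$ such that $S(\hat y)$ determines the support of
  $x$ whenever $x\in\R^n$ is $k$-sparse, has dynamic range at most
  $2^\ell$, and $\hat y$ approximates $Ax$ within $L$ bits.
\end{defn}

No bound is placed on the running time of the decoder. If $S$ is
injective, as in Example~\ref{hankel}, the decoder is not restricted
at all.

\begin{remark}
  Definition~\ref{scheme} includes every linear $S$ for which the rank
  of $S(Ax)$ equals the size of the support of $x$ for all $k$-sparse
  $x$, since then any $k$ of the $u_j$, and of the $v_j$, are
  independent. It also includes every $k$-error-correcting pair
  $(U,V)$ for the code $\ker A$ \cite{Pel}. For such a pair, products
  of vectors of $U$ and $V$ lie in the row space of $A$, which defines
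  $S$. Any $k$ columns of a generator matrix of $V$ are independent,
  and $\dim U>k$. A nonzero vector of $U$ has fewer zeros than the
  minimum distance of $\ker A$, hence at most $m$. A decoder that also
  uses the complex conjugates of the measurements is covered by
  appending the conjugate rows to $A$.
\end{remark}

\begin{thm}\label{main}
  Let $K\ge2$ and $d=\lfloor\log K\rfloor$. There are constants
  $c,C>0$, depending only on $K$, such that the following holds for
  $k\ge3$ and $n\ge k^C$. For every syndrome scheme of order $k$ with
  at most $Kk$ measurements there are $k$-sparse signals
  $x,x'\in\R^n$, with different supports and dynamic range at most
  $3$, and an approximation $\hat y$ of $Ax$ within $c\,k^{1/d}\log n$
  bits, such that $S(\hat y)=S(Ax')$.
\end{thm}

The precision is also at least $\ell-1$. Indeed, if $a_1$ is a column
of largest $\infty$-norm, then $a_1+2^{-\ell}a_2$ approximates $a_1$
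within $\ell-1$ bits. Together with Theorem~\ref{match} and
Remark~\ref{twok} below, this gives the full picture.

\begin{cor}\label{tight}
  Fix $K$ with $K=2$ or $2^d<K<2^{d+1}$, where
  $d=\lfloor\log K\rfloor\ge1$. For large $k$, $n\ge k^C$ and
  $\ell\ge2$, the least precision of a syndrome scheme of order $k$
  with at most $Kk$ measurements is
  \[
  \Theta\big(\ell+k^{1/d}\log n\big).
  \]
\end{cor}

In this range $\log n=\Theta(\log\frac nk)$. So the total of
$O(k\ell+k^2\log\frac nk)$ bits in \cite{ACS} cannot be improved by
any syndrome scheme with $(4-\eps)k$ measurements. With $(4+\eps)k$
measurements the optimum is $\Theta(k\ell+k^{3/2}\log n)$, with
$(8+\eps)k$ it is $\Theta(k\ell+k^{4/3}\log n)$, and so on.

Theorem~\ref{main} follows from a statement about codes. For subspaces
$U,V$ of a commutative algebra, such as $\C^n$ with the coordinatewise
product, $UV$ denotes the span of all products $uv$.

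\begin{thm}\label{codes}
  Let $K\ge2$ and $d=\lfloor\log K\rfloor$. There are $c,C>0$,
  depending only on $K$, such that the following holds for $k\ge3$ and
  $n\ge k^C$. Let $U,V\subseteq\C^n$ contain $k$-dimensional subspaces
  $U_0,V_0$ whose nonzero vectors have at most $Kk$ zeros, and let
  $\dim UV\le Kk$. Let $B$ be any matrix whose rows form a basis of
  $UV$, with columns $b_j$. Then some nonzero $k$-sparse $h\in\R^n$
  satisfies
  \begin{equation}\label{neardep}
    \|Bh\|_2\le n^{-c k^{1/d}}\max_j|h_j|\,\|b_j\|_2 .
  \end{equation}
\end{thm}

\begin{remark}
  In particular, if $U,V$ are complex $[n,k]$ MDS codes with
  $\dim UV\le Kk$ and $n\ge k^C$, then every generator matrix of $U$
  has a $k\times k$ submatrix of condition number at least
  $n^{ck^{1/d}}$. To see this, multiply its rows by a nowhere zero
  vector of $V$, complete them to a basis of $UV$ by rows tending to
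  zero, and pass to the limit in \eqref{neardep}.
\end{remark}

\section{Proof of Theorem~\ref{main}}\label{lower}

We prove Theorem~\ref{codes} in four steps and deduce
Theorem~\ref{main} in a fifth. We first parametrize many columns by a
polynomial map in a bounded number of variables, and then restrict the
map to a suitable variety. The third step shows that its derivatives
of order at most $D$ span only $O((D+1)^d)$ dimensions. The fourth
finds $k$ columns very close to one such span.

In Steps 1 to 4 we put $m=\lfloor Kk\rfloor$, $W=UV$ and
$\Lambda=4K^4$. All implied constants depend only on $K$. By the
choice of $C$, we may assume that $n$ exceeds any quantity of the form
$m^{O(1)}$ that occurs.

\medskip
{\it Step~1: } We start with a linear form of Pl\"unnecke's
inequality. The argument is that of Petridis \cite{Pet}; see \cite{BL}
for versions in associative algebras.

\begin{lem}\label{growth}
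  Let $U,V$ be finite-dimensional subspaces of a commutative
  $\C$-algebra with $\dim UV\le Kk$. Let $U_0\subseteq U$ and
  $V_0\subseteq V$ have dimension $k$, and suppose that $uv\neq0$ for
  all nonzero $u\in U_0$, $v\in V_0$. Then there are nonzero
  $u_0\in U_0$ and $v_0\in V_0$ such that
  $\dim\big(u_0v_0(UV)^r\big)\le\Lambda^rk$ for all $r\ge1$.
\end{lem}

\begin{IEEEproof}
  Suppose that $P\ne0$ and $\dim PQ\le\theta\dim P$. Choose a nonzero
  subspace $P'\subseteq P$ minimizing $\theta'=\dim P'Q/\dim P'$. We
  claim that $\dim P'QX\le\theta'\dim P'X$ for every
  finite-dimensional $X$. Let $X=X_0+\C x$ and
  $Z=\{p\in P':px\in P'X_0\}$. Passing from $X_0$ to $X$ raises
  $\dim P'X$ by exactly $\dim P'-\dim Z$. Multiplication by $x$ maps
  $P'Q$ onto $P'QX/P'QX_0$ and kills $ZQ$. So $\dim P'QX$ rises by at
  most
  \[
  \dim P'Q-\dim ZQ\le\theta'(\dim P'-\dim Z),
  \]
  and the claim follows by induction. Taking $X=Q,Q^2,\ldots$ gives
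  $\dim pQ^r\le\theta^r\dim P$ for every $p\in P'$.

  With $P=V_0$ and $Q=U$ we get $v_0\ne0$ with $\dim v_0U^2\le K^2k$.
  Now take $P=v_0U_0$, which has dimension $k$, and $Q=U+V$. Then
  $\dim PQ\le K^2k+Kk\le2K^2k$, and $UV\subseteq Q^2$.
\end{IEEEproof}

Fix $u_0,v_0$ from the lemma and put $p=u_0v_0\in W$. It has at most
$2m$ zeros. The next lemma is the structural core of the proof. Its
first half is a linear substitute for Ruzsa's covering lemma
\cite{TV}, based on a maximal rank argument as in \cite{Fla}. Its
second half is Kronecker's device for parametrizing the solutions of a
polynomial system (see \cite{Rou}).

\begin{lem}\label{param}
  There are $N=O(1)$, a vector $g$ of polynomials of degree at most
  $m$ on $\C^N$, and a set $J$ of at least $(n-3m)/m$ indices, such
  that for each $j\in J$ we have $p(j)\ne0$ and $g(y_j)=\theta_jb_j$
  for some $y_j\in\C^N$ and $\theta_j\neq0$.
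\end{lem}

\begin{IEEEproof}
  Restrict all vectors to the positions where $p\ne0$. There
  $\dim W^3\le\Lambda^3k$, and $b_j\ne0$. Choose
  $q_1,q_2,\ldots\in W^2$ in turn, each $q_i$ maximizing the dimension
  of
  \[
  Z_i=q_1W+\dots+q_iW\subseteq W^3 .
  \]
  For some $s\le\Lambda^3+1$ we have $\dim Z_s-\dim Z_{s-1}<k$. Thus
  multiplication by $q_s$, as a map $W\to W^3/Z_{s-1}$, has rank less
  than $k$. It therefore kills a nonzero element $\kappa$ of the
  $k$-dimensional space $v_0U_0$. We claim that
  \begin{equation}\label{cover}
    \kappa W^2\subseteq Z_s .
  \end{equation}
  Suppose that $q\kappa\notin Z_s$ for some $q\in W^2$. Modulo
  $Z_{s-1}$, the space $(q_s+\eps q)W$ contains $q\kappa$ and a small
  perturbation of a basis of $q_sW$. For small $\eps\ne0$ these
  vectors are independent, contradicting the choice of $q_s$.

  Discard the at most $m$ further positions where $\kappa=0$, and put
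  $t_j=(q_i(j)/\kappa(j))_{i\le s}\in\C^s$. Apply \eqref{cover} to the
  products of the $a$th row of $B$ with all rows. This gives a square
  matrix $M_a(t)$, linear in $t$, such that
  \[
  M_a(t_j)\,b_j=b_{j,a}\,b_j\qquad\text{for all remaining }j,
  \]
  where $b_{j,a}$ is the $a$th entry of $b_j$. Define
  \[
  F(t,z,\lambda)=\det\Big(zI-\sum_a\lambda_aM_a(t)\Big).
  \]
  The number $\lambda^\top b_j$ is an eigenvalue of
  $\sum_a\lambda_aM_a(t_j)$ for every $\lambda$. Hence
  \[
  F(t_j,z,\lambda)=(z-\lambda^\top b_j)^{\mu_j}G_j(z,\lambda),
  \]
  where $1\le\mu_j\le m$ and $G_j(\lambda^\top b_j,\lambda)$ is not
  the zero polynomial. Fix a value of $\lambda$ at which none of these
  polynomials vanishes. Let $\mu$ be the most frequent multiplicity,
  $J=\{j:\mu_j=\mu\}$, and $y_j=(t_j,\lambda^\top b_j)$. Let the $a$th
  entry of $g(t,z)$ be $\partial_z^{\mu-1}\partial_{\lambda_a}F$,
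  evaluated at the fixed $\lambda$. It has degree at most $m$ in
  $N=s+1$ variables, and
  $g(y_j)=-\mu!\,G_j(\lambda^\top b_j,\lambda)\,b_j$.
\end{IEEEproof}

\medskip
{\it Step~2: } We next choose an irreducible variety
$Y\subseteq\C^N$, of degree $\Delta\le m^{O(1)}$, that contains $y_j$
for at least $n/m^{O(1)}$ indices $j\in J$ and has the following
property.
\begin{itemize}
\item[$(*)$] A polynomial of degree at most $4Nm^2\Delta$ that
  vanishes at $y_j$ for more than half of these indices vanishes on
  $Y$.
\end{itemize}
Start with $Y=\C^N$. If a polynomial violates $(*)$, then by
B\'ezout's inequality \cite{Hei} its zero set in $Y$ has components of
total degree at most $4Nm^2\Delta^2$. Replace $Y$ by the component
that accounts for the most indices. The dimension drops each time, so
the process stops after at most $N$ rounds, with the stated bounds.

Each $w\in W$ is a combination of the rows of $B$. Let $g_w$ be the
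same combination of the entries of $g$, so that
$g_w(y_j)=\theta_jw(j)$. For $u\in U$ and $v\in V$, the identity
$g_{uv_0}\,g_{u_0v}=g_{uv}\,g_p$ holds at every $y_j$, hence on $Y$ by
$(*)$. In the function field $\C(Y)$, consider the spaces
\[
U_Y=\{g_{uv_0}/g_p:u\in U\},\quad V_Y=\{g_{u_0v}/g_p:v\in V\}.
\]
Their product is $W_Y=\{g_w/g_p:w\in W\}$. A nonzero vector of $U_0$
or $V_0$ cannot vanish at all the indices with $y_j\in Y$. Using this,
and Lemma~\ref{growth} in $\C(Y)$, we obtain
\begin{equation}\label{dims}
  \begin{gathered}
    \dim U_Y\ge k,\qquad \dim V_Y\ge k,\\
    \dim W_Y\le Kk,\qquad\dim W_Y^2\le\Lambda^2k .
  \end{gathered}
\end{equation}
In particular $e=\dim Y$ is at least $1$.

We now set up differentiation on $Y$. After a generic linear change of
the coordinates $\zeta_1,\ldots,\zeta_N$, the first $e$ are
algebraically independent on $Y$. For $i>e$ there is an irreducible
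relation $F_i(\zeta_1,\ldots,\zeta_e,\zeta_i)=0$ on $Y$ of degree at
most $\Delta$. The polynomial
$P=\prod_{i>e}\partial F_i/\partial\zeta_i$ does not vanish
identically on $Y$. Where $P\ne0$, the variety $Y$ is smooth with
local coordinates $\zeta_1,\ldots,\zeta_e$. Let $\partial^\alpha$, for
$\alpha\in\N^e$, denote differentiation in these coordinates. By
implicit differentiation, $P^{2|\alpha|}\partial^\alpha g$ agrees on
$Y$ with a polynomial vector $g^{(\alpha)}$ of degree at most
$m+2N\Delta|\alpha|$.

Order $\N^e$ by total degree, breaking ties lexicographically. Let $E$
be the set of $\alpha$ for which $\partial^\alpha g$ is not a
$\C(Y)$-linear combination of earlier derivatives. Then $0\in E$ and
$|E|\le m$. Differentiating a linear relation shows that if
$\alpha\notin E$, then $\alpha+\beta\notin E$ for all $\beta\in\N^e$.
So $E$ is a \emph{down-set}, and $|\alpha|<m$ on $E$.

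Let $R$ be a maximal minor of $(g^{(\alpha)})_{\alpha\in E}$ that is
nonzero in $\C(Y)$, and let $Y^\circ=\{y\in Y:P(y)R(y)\ne0\}$. As
$\deg PR\le4Nm^2\Delta$, property $(*)$ shows that $y_j\in Y^\circ$
for at least $n/m^{O(1)}$ indices. At every $y\in Y^\circ$ the vectors
$\partial^\alpha g(y)$, $\alpha\in E$, are independent. By Cramer's
rule, each $\partial^\beta g(y)$ is a combination of those with
$\alpha$ no later than $\beta$. Consequently
\[
T_r(y)=\operatorname{span}\{\partial^\beta g(y):|\beta|\le r\}
\]
has the basis $\{g^{(\alpha)}(y):\alpha\in E,\ |\alpha|\le r\}$ at
every $y\in Y^\circ$.

\medskip
{\it Step~3: } We now bound $\dim T_r$. This is where the powers of
two enter. Passing from functions to leading exponents is standard
\cite{KK}, and the use of the Brunn-Minkowski inequality on down-sets
follows Green and Tao \cite{GT}.

\begin{lem}\label{jets}
  For $y\in Y^\circ$ and $r\ge0$ we have $\dim T_r(y)=O((r+1)^d)$.
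\end{lem}

\begin{IEEEproof}
  Fix a point of $Y^\circ$ where $g_p\ne0$. For a finite-dimensional
  space $X\subseteq\C(Y)$ of functions regular at this point, let
  $\nu(X)$ be the set of earliest exponents in the Taylor series of
  its nonzero members. Then $|\nu(X)|=\dim X$ and
  $\nu(X)+\nu(X')\subseteq\nu(XX')$.

  Some $g_w$ has earliest exponent $\alpha$ exactly when
  $\partial^\alpha g$ is independent of the earlier derivatives at
  this point. Division by $g_p$ does not change the exponent. Thus
  $\nu(W_Y)=E$. With $E_U=\nu(U_Y)$ and $E_V=\nu(V_Y)$, \eqref{dims}
  gives
  \[
  \begin{gathered}
    |E_U|,|E_V|\ge k,\qquad E_U+E_V\subseteq E,\\
    |E|\le Kk,\qquad|E+E|\le\Lambda^2k .
  \end{gathered}
  \]

  Let $L_i$ be the number of points of $E$ on the $i$th axis, and let
  $E_i=\{\alpha\in E:\alpha_i=0\}$. The sums of such an axis point and
  a point of $E_i$ are distinct, so $|E_i|\le\Lambda^2k/L_i$. Put
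  \[
  L_0=2^{d+1}\Lambda^2/(2^{d+1}-K).
  \]
  We claim that $L_i>L_0$ for at most $d$ of the $e$ directions.

  Suppose that this holds for $i=1,\ldots,d+1$, and let
  $Q=\{0,1\}^{d+1}\times\{0\}^{e-d-1}$. Adding $\{0,1\}$ in the $i$th
  direction to a down-set gives a down-set. The number of new points
  is the size of its section $\alpha_i=0$, and each other section at
  most doubles. Hence
  \[
  |E+Q|\le Kk+\sum_{i=1}^{d+1}2^{i-1}|E_i|<2^{d+1}k .
  \]
  On the other hand, let $H=[0,1]^{d+1}\times[0,\frac12]^{e-d-1}$. The
  sets $E_U+H$ and $E_V+H$ have volume at least $2^{d+1-e}k$, and
  their sum has volume $|E_U+E_V+Q|$. The Brunn-Minkowski inequality
  in $\R^e$ gives $|E+Q|\ge2^{d+1}k$, a contradiction.

  Since $E$ is a down-set, $\alpha_i<L_i$ on $E$. So $E$ has at most
  $L_0^N(r+1)^d$ points of total degree at most $r$.
\end{IEEEproof}

Since $\dim T_0=1<k/2$, the lemma lets us fix an integer $D$, with
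$0\le D\le k$, such that
\begin{equation}\label{choiceD}
  D+1=\Omega(k^{1/d}),\qquad\dim T_D(y)<k/2\ \text{ on }Y^\circ .
\end{equation}

\medskip
{\it Step~4: } Taylor's theorem suggests that the columns in a small
cluster lie close to a single $T_D(y)$. We cannot apply it directly,
since the coefficients of $g$ are arbitrary and the $y_j$ may be
arbitrarily close to singularities. In the spirit of the Yomdin-Gromov
lemma \cite{Gro}, we use estimates that depend on degrees alone.

\begin{lem}\label{cells}
  For every $a$ there is $c_a$ with the following property. Given
  $s\ge2$ real polynomials of degree at most $b\ge2$ on $\R^a$, any
  finite subset of $\R^a$ can be covered by $(sb)^{c_a}$ sets, called
  cells, on which each of the polynomials has constant sign. Moreover,
  any two points of a cell are joined in it by a continuous
  semialgebraic path $\gamma$ such that the following holds. If $\phi$
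  is a quotient of polynomials of degree at most $b$, whose
  denominator has no zero on the cell, then the total variation of
  $\phi\circ\gamma$ is at most $b^{c_a}$ times its oscillation.
\end{lem}

\begin{IEEEproof}
  In this proof, constants depend on $a$. Add the equations of the
  facets of a large cube, so that the relevant cells are bounded, and
  take a cylindrical algebraic decomposition \cite[Chs.~5
  and~11]{BPR}. It has $(sb)^{O(1)}$ sign-invariant cells. In a
  bounded cell, the $i$th coordinate satisfies $\xi_i<x_i<\eta_i$ or
  $\xi_i=x_i=\eta_i$. Here $\xi_i,\eta_i$ are continuous semialgebraic
  functions of $x_1,\ldots,x_{i-1}$. Each is a root in $x_i$ of a
  polynomial of degree $b^{O(1)}$ whose coefficients do not all vanish
  at any point of the projected cell.

  Join two points of the cell by defining, for $i=1,\ldots,a$ in turn,
  $\gamma_i=(1-\tau_i)\xi_i+\tau_i\eta_i$, where $\tau_i$ is the
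  affine function of $t\in[0,1]$ that gives the correct endpoints. The
  tuple $(t,\gamma,\xi,\eta)$ lies in the set
  $\Gamma\subseteq\R^{3a+1}$ defined by these equations, the root
  equations and the non-vanishing conditions. These are $O(1)$
  conditions of degree $b^{O(1)}$.

  The fibres of $\Gamma$ over $t$ are finite, so $\dim\Gamma\le1$.
  Hence, for all but finitely many $z$, the subset of $\Gamma$ where
  $\phi(\gamma)$ is defined and equals $z$ is finite. It then has
  $b^{O(1)}$ points, by the Milnor-Thom bound on the number of
  connected components \cite[Ch.~7]{BPR}. Finally, the total variation
  of $\phi\circ\gamma$ is $\int\#\{t:\phi(\gamma(t))=z\}\,dz$.
\end{IEEEproof}

Let $\Pi_r(y)$ be the orthogonal projection onto $T_r(y)$. It equals
$G(G^*G)^{-1}G^*$, where the columns of $G$ are the basis found in
Step~2. So the real and imaginary parts of its entries are rational
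functions of degree $m^{O(1)}$ on $\C^N=\R^{2N}$. On $Y^\circ$ their
denominators are positive and their values lie in $[-1,1]$. Also, $Y$
is the common zero set of polynomials of degree at most $\Delta$
\cite{Hei}, hence the zero set of one real polynomial of degree at
most $2\Delta$.

Let $0<\rho<1$. Apply Lemma~\ref{cells} to this polynomial, to
$|PR|^2$, and to the polynomials that compare the above rational
functions, for $r\le D$, with the multiples of $\rho$ in $[-2,2]$. The
points $y_j\in Y^\circ$ are covered by at most $(m/\rho)^{c_1}$ cells
contained in $Y^\circ$, where $c_1=O(1)$. On each cell, each of the
functions oscillates by at most $\rho$.

Choose $\rho=n^{-1/(2c_1)}$. Then one cell contains $y_j$ for at least
$\sqrt n/m^{O(1)}\ge k$ indices. Let $I$ consist of $k$ of them, and
fix $j_1\in I$. For $j\in I$, follow the path of Lemma~\ref{cells}
from $y_{j_1}$ to $y_j$, and write $\Pi_r(t)$ for the projections
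along it. They are continuous and semialgebraic in $t$, hence
absolutely continuous. For $r\le D$,
\[
\int_0^1\|\Pi_r'(t)\|\,dt\le m^{O(1)}\rho\le\omega:=n^{-1/(4c_1)} .
\]

By the chain rule, the columns of $G'(t)$ lie in $T_{r+1}$.
Differentiating $G(G^*G)^{-1}G^*$ therefore shows that
$\Pi_r'=\Pi_{r+1}\Pi_r'$. Let $\Pi^\perp$ be the projection onto
$T_D(y_{j_1})^\perp$, and put
$\delta_r=\sup_t\|\Pi^\perp\Pi_r(t)\|$. For $r\le D$ we have
$\Pi^\perp\Pi_r(0)=0$, so
\[
\Pi^\perp\Pi_r(t)=\int_0^t\Pi^\perp\Pi_{r+1}(\tau)\,\Pi_r'(\tau)\,d\tau
\]
and $\delta_r\le\omega\,\delta_{r+1}$. As $\delta_{D+1}\le1$, we get
$\delta_0\le\omega^{D+1}$. Since $T_0(y_j)=\C b_j$, this says that
\[
\|\Pi^\perp b_j\|_2\le\omega^{D+1}\|b_j\|_2\qquad(j\in I).
\]

By \eqref{choiceD}, $T_D(y_{j_1})$ has real dimension less than $k$.
So there is a nonzero real $h$, supported on $I$, such that $Bh$ is
orthogonal to it. Then
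\[
\|Bh\|_2=\|\Pi^\perp Bh\|_2\le k\,\omega^{D+1}\max_j|h_j|\,\|b_j\|_2 .
\]
As $k\le\omega^{-1/2}$ and $D+1=\Omega(k^{1/d})$, this proves
Theorem~\ref{codes}.

\medskip
{\it Step~5: } Consider now a syndrome scheme with $m\le Kk$ rows. Let
$U$ and $V$ be the row spaces of the matrices with columns $u_j$ and
$v_j$. Under a generic linear map to $\C^k$, any $m+1$ of the $u_j$
still span $k$ dimensions. The row space $U_0\subseteq U$ of the
images is therefore as required in Theorem~\ref{codes}. We obtain
$V_0$ in the same way.

Let $b_j$ be the orthogonal projection of $a_j$ onto $(\ker S)^\perp$.
The $b_j$ satisfy the same linear relations as the matrices
$u_jv_j^\top$. Written in an orthonormal basis of their span, they are
thus the columns of a matrix whose rows form a basis of $UV$, and
$\dim UV\le m$.

Take $h$ from Theorem~\ref{codes}, scaled so that
$h_{j_0}=1=\|h\|_\infty$ for some $j_0$. Let $x_{j_0}=1$, let
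$x_j=\pm2$ on the rest of the support of $h$, and let $x_j=0$
elsewhere. By averaging over the signs, we can choose them so that
$\|Ax\|_2^2\ge\sum_jx_j^2\|a_j\|_2^2$. Put
\[
x'=x-h,\qquad\hat y=Ax-\sum_jh_jb_j .
\]
Then $S(\hat y)=S(Ax')$ and $x'_{j_0}=0$. All nonzero entries of $x$
and $x'$ have modulus in $[1,3]$. By \eqref{neardep} and
$\|b_j\|_2\le\|a_j\|_2$,
\[
\|\hat y-Ax\|_\infty\le\sqrt m\;n^{-ck^{1/d}}\|Ax\|_\infty .
\]
The columns found in Step~4 are nonzero, so $Ax\ne0$; for the same
reason $h$ has at least two nonzero entries, and $x'\ne0$. Halving $c$
and increasing $C$ absorbs the factor $\sqrt m$. This proves
Theorem~\ref{main}.

\section{A Matching Bound on Precision}\label{upper}

We now show that the multivariate scheme of Example~\ref{hankel}, with
random nodes, meets the lower bound. The difficulty is that we cannot
assume the support to be well separated, since every one of the
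$\binom nk$ supports must be handled.

\begin{thm}\label{match}
  Let $d\ge1$ and $K>2^d$ be fixed. For large $k$ and $n>k$, there is
  a syndrome scheme of order $k$ with at most $Kk$ measurements and
  entries of modulus one, for which $\ell+O(k^{1/d}\log n)$ bits per
  measurement suffice to recover the support of any $k$-sparse signal
  of dynamic range at most $2^\ell$, and the signal within $\ell$
  bits. The decoder uses one singular value decomposition and
  polynomially many further operations.
\end{thm}

For $z$ in the unit torus of $\C^d$, define the unit vector
$\varphi_t(z)=t^{-d/2}(z^\alpha)_{\alpha\in\{0,\ldots,t-1\}^d}$. Fix
$0<\eps<1/4$, and let $z_1,\ldots,z_n$ be independent uniform points
of the torus. Constants may now depend on $d$ and $\eps$.

\begin{lem}\label{nodes}
  Let $D=\lfloor k^{1/d}/(1-(4\eps)^{1/d})\rfloor$. With probability
  at least $1-1/n$, any $k+1$ of the vectors $\varphi_{D+1}(z_j)$ form
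  a matrix with least singular value at least $\sigma=n^{-O(D)}$.
\end{lem}

\begin{IEEEproof}
  Let $f$ be a univariate polynomial of degree less than $t$, with
  leading coefficient $f_0$ and roots $\xi_i$. Its coefficients are at
  most $2^t|f_0|\prod\max(1,|\xi_i|)$ in modulus. For $0<\tau<1$, a
  uniform point $z$ of the circle is at distance at least $\tau$ from
  all the roots with probability at least $1-t\tau$. In that case
  $|z-\xi_i|\ge\frac\tau2\max(1,|\xi_i|)$, so $|f(z)|$ is at least
  $(\tau/4)^t$ times the largest coefficient. In $d$ variables,
  applying this one variable at a time gives the factor
  $(\tau/4)^{dt}$ with probability at least $1-dt\tau$.

  Take $\tau=n^{-3/\eps}/(dt)$, where $t\le n$, and apply this to a
  unit normal of a given proper subspace. It follows that
  $\varphi_t(z)$ is at distance at least
  $\eta_t=t^{-d}(\tau/4)^{dt}=n^{-O(t)}$ from the subspace, except
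  with probability $n^{-3/\eps}$.

  For $s\le k+1$ put $t=\lceil s^{1/d}\rceil$. In a sequence of $s$
  distinct nodes, call a node \emph{bad} if its vector $\varphi_t$ is
  closer than $\eta_t$ to the span of the preceding ones. That span is
  a proper subspace, so more than $\eps s$ nodes are bad with
  probability at most $2^sn^{-3s}$. Summing over the at most $n^s$
  sequences and over $s$, with probability at least $1-1/n$ this
  happens for no sequence. We assume so from now on.

  Fix a node $z_j$ and $r$ other nodes, $1\le r\le k$. Put $s=r+1$,
  list $z_j$ first, and delete the bad nodes. The vectors of the
  remaining nodes span a parallelepiped of volume (the square root of
  the Gram determinant) at least $\eta_t^s$. Put
  $\theta=\eta_t^{1/\eps}/(2s)$. Suppose that $\varphi_t(z_j)$ is
  within $\theta$ of a combination of the other remaining vectors.
  Some coefficient in this combination has modulus at least $1/(2s)$,
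  and the corresponding vector is then within $\eta_t^{1/\eps}$ of the
  span of all the others. Delete it. This multiplies the volume by at
  least $\eta_t^{-1/\eps}$. As the volume never exceeds $1$, there are
  at most $\eps s$ such deletions.

  When the process stops, we obtain a polynomial with coefficient
  vector of norm $1$, of degree at most $t-1\le r^{1/d}$ in each
  variable, which has modulus at least $\theta=n^{-O(r^{1/d})}$ at
  $z_j$. It vanishes at all but at most $2\eps s\le4\eps r$ of the $r$
  nodes.

  Start with $r=k$, repeat the construction on the nodes left over
  until there are none, and multiply the polynomials. The product has
  degree at most $\sum_{i\ge0}((4\eps)^ik)^{1/d}$, hence at most $D$,
  in each variable. It has coefficients of size $n^{O(D)}$, has
  modulus at least $n^{-O(D)}$ at $z_j$, and vanishes at the other $k$
  nodes. So each $\varphi_{D+1}(z_j)$ is at distance at least
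  $n^{-O(D)}$ from the span of any $k$ others, which implies the
  lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{match}]
  Let $a_j=(z_j^\alpha)$ with $\alpha\in\{0,\ldots,2D\}^d$. Then
  $m=(2D+1)^d\le Kk$ if $\eps$ is small and $k$ is large. Let
  $S(y)=(D+1)^{-d}(y_{\alpha+\beta})$ with
  $\alpha,\beta\in\{0,\ldots,D\}^d$. Then $S(a_j)=u_ju_j^\top$, where
  $u_j=\varphi_{D+1}(z_j)$. By Lemma~\ref{nodes}, this is a syndrome
  scheme of order $k$. We decode by the subspace test of MUSIC
  \cite{Sch}.

  Write $M=S(Ax)$, $\hat M=S(\hat y)$ and
  $\gamma=\sigma^22^{-\ell}/k$. We have $\|M\|\le k\|x\|_\infty$, and
  the nonzero singular values of $M$ are at least $\gamma\|M\|$. If
  $\hat y$ has $L$ accurate bits, then $\|\hat M-M\|\le m2^{-L}\|M\|$.
  Choose $L=\ell+O(k^{1/d}\log n)$ so that
  $m2^{-L}\le\gamma\sigma/8$.

  Discard the singular values of $\hat M$ below $\gamma\|\hat M\|/2$.
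  The result has the same rank as $M$ and is within
  $\gamma\sigma\|M\|/4$ of it. Hence the orthogonal projections onto
  their ranges differ by at most $\sigma/4$. The distance from $u_j$
  to the computed range is therefore at most $\sigma/4$ if $x_j\ne0$,
  and at least $3\sigma/4$ otherwise. This identifies the support.

  Let $\Phi$ be the pseudoinverse of the matrix whose columns are the
  $u_j$ in the support. The diagonal of $\Phi\hat M\Phi^\top$ gives
  the nonzero entries of $x$ with error at most
  $\sigma^{-2}\|\hat M-M\|<2^{-\ell}\|x\|_\infty$.
\end{IEEEproof}

\begin{remark}\label{twok}
  For the $2k$-row matrix on the roots of unity, the polynomial
  $\prod_i(z-z_i)$ shows that $\sigma\ge n^{-O(k)}$ for both factors
  of the $(k+1)\times k$ matrix in Example~\ref{hankel}. The same
  decoder then needs $\ell+O(k\log n)$ bits. This gives the case $K=2$
  of Corollary~\ref{tight} without Lemma~1 of \cite{ACS}. That lemma
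  bounds the condition number of any Vandermonde matrix with $k$ nodes
  on the unit circle by $\sqrt{2k}$, which fails for close nodes.
\end{remark}

Our results leave three questions open. The nodes in
Theorem~\ref{match} are random, and we do not have explicit ones for
$d\ge2$. The lower bound needs $n\ge k^C$, and we do not know the
optimal precision for denser signals. Finally, Theorem~\ref{main} is
about syndrome schemes. Proposition~\ref{gauss} shows that it cannot
extend to all matrices with $3k$ rows, but it may well hold for every
real matrix with exactly $2k$ rows.

\end{document}
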